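# Switching costs and Gittins indices in the bail-out dividend problem under spectrally positive Markov additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In De Finetti's dividend problem with capital injection under a spectrally positive Markov additive model, it is optimal to use one dividend barrier per regime, and the only downward jumps are the costs paid at regime switches. We ask how these costs determine the barriers of the different regimes. For a finite irreducible regime chain and integrable jumps, we consider two limits: either the injection cost tends to infinity, or the mean drift is positive and the discount rates tend to zero proportionally. When the aggregate tail of the switching costs is long-tailed, we prove that the barriers asymptotically obey a rule based on the Gittins indices of the chain if and only if this tail is subexponential (first limit) or strong subexponential (second limit). The rule does not involve the Lévy processes, and the barriers can differ by constant factors even as discounting vanishes. Under a Cramér condition, the barriers instead grow logarithmically and their differences converge.

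**Keywords:** Spectrally positive Lévy process, regime switching, optimal dividend, capital injection, Gittins index, subexponential distribution.

## 1 Introduction

In the bail-out version of De Finetti's problem, shareholders receive dividends and cover every deficit at a unit cost $\phi>1$. A double barrier strategy is optimal for spectrally one-sided Lévy processes; see Avram et al. (2007) and Bayraktar et al. (2013). In the spectrally positive case, the upper barrier is found by inverting a single scale function at $\phi$.

With regime switching there is one barrier for each regime, and much less is known about their positions. Jiang and Pistorius (2012) introduced a fixed point method for a diffusion model without injections and examined the barriers numerically. The method was carried over to bail-out problems by Noba et al. (2020) for spectrally negative Markov additive processes, by Wang et al. (2022) for spectrally positive ones, and by Mata López et al. (2024) for two-sided jumps. For general modulating processes and periodic dividend dates, Noba (2026) characterizes the optimal barriers through Laplace transforms of hitting times. In all these descriptions, each barrier is coupled to the others. Asymptotic results in a single-regime dual model can be found in Fahim and Zhu (2016).

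The model of Wang et al. (2022) has a special feature: the surplus jumps downward only when the regime changes. Every sudden loss is thus attached to a transition of the chain. This suggests a question that, to our knowledge, has not been studied. *How much should the company retain in each regime against a cost that may be several transitions away?*

We answer it for costly capital, and for slow discounting under a positive mean drift.

1. Suppose that the aggregate tail of the switching costs is long-tailed. Regard the rate of costs exceeding $x$ as a reward earned by the chain, and measure time by accumulated interest. The *index rule* says that the barrier of regime $i$ lies where the Gittins index of $i$ for this reward is asymptotic to $1/(\phi-1)$. We prove that the rule holds for costly capital exactly when the tail is subexponential, and for slow discounting exactly when it is strong subexponential (Theorem 2.1).
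2. Under a Cramér condition, which covers bounded and zero switching costs, all barriers have the same logarithmic growth and their differences converge (Theorem 2.2).

Under slow discounting, the chain mixes in a negligible fraction of the planning horizon, so one might expect the barriers to agree to first order. They do under the Cramér condition. For Pareto costs they in general do not, and we compute their limiting ratios.

Several known ideas enter the proofs. The link between singular control and optimal stopping is classical (Karatzas and Shreve, 1984), as is its formulation through ratios (Bank and El Karoui, 2004). For random walks, Asmussen (1998) and Foss and Zachary (2003) identified the role of strong subexponentiality for maxima over random time intervals. Foss et al. (2005) obtained estimates that are uniform in the stopping time, and Denisov and Wachtel (2012) developed a supermartingale approach. Foss et al. (2007) treat the all-time supremum of modulated processes. Here we need an estimate that is uniform in both the stopping time and the discount rate, and that retains the contribution of each regime. It is proved in Lemma 4.1.

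Section 2 contains the model, the main results and some preliminaries. Section 3 relates the barriers to an auxiliary stopping problem. Sections 4 and 5 treat heavy-tailed and light-tailed costs, respectively.

## 2 Problem Formulation and Main Results

### 2.1 Problem formulation

Let $Y$ be an irreducible Markov chain on a finite set $\mathcal E$ with at least two states. Its transition rates are $\lambda_{ij}$ for $j\ne i$, its total rates are $\lambda_i=\sum_{j\neq i}\lambda_{ij}$, and its stationary law is $\pi$.

In regime $i$, the risk process $X$ evolves as a Lévy process $X^i$ with no negative jumps, non-monotone paths and finite mean. We write $\sigma_i$ for its Gaussian coefficient, $\upsilon_i$ for its Lévy measure, and $\psi_i(\theta)=\log \mathrm E[e^{-\theta X^i_1}]$. At a switch from $i$ to $j$, the process $X$ drops by an independent copy of a *switching cost* $\xi_{ij}\ge0$ with finite mean. We put $\xi_{ij}=0$ if $\lambda_{ij}=0$. The chain, the Lévy processes and the costs are independent. The mean drift is
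$$\mu:=\sum_i\pi_i\Big(\mathrm E[X^i_1]-\sum_{j\ne i}\lambda_{ij}\mathrm E[\xi_{ij}]\Big).$$

Given discount rates $\delta_i>0$, set $\Lambda_t:=\int_0^t\delta_{Y_s}\mathrm ds$ and
$$V(x,i):=\sup_{D,R}\mathrm E_{x,i}\Big[\int_{[0,\infty)}e^{-\Lambda_t}(\mathrm dD_t-\phi\,\mathrm dR_t)\Big].$$
The dividends $D$ and the injections $R$ are non-decreasing, càdlàg and adapted. They must satisfy $X-D+R\ge0$, and the discounted injections must be finite. Wang et al. (2022, Theorem 2.1) construct $\mathbf b^*\in(0,\infty)^{\mathcal E}$ such that reflection at $0$ and at $b^*_{Y_t}$ is optimal. This vector is the object of our study.

Fix $\mathbf d\in(0,\infty)^{\mathcal E}$ and write
$$\delta_i=\varepsilon d_i,\qquad 0<\varepsilon\le1,\qquad K:=\frac{\phi-1}{\varepsilon}.$$
Keeping the law of $(X,Y)$ fixed, we let $K\to\infty$ in one of two ways.

* **(I) Costly capital:** $\varepsilon=1$ and $\phi\to\infty$. We set $\varepsilon_0:=1$.
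* **(II) Slow discounting:** $\mu>0$, $\phi$ is fixed and $\varepsilon\downarrow0$. We set $\varepsilon_0:=0$.

For $x\in\mathbb R$, define
$$F_i(\mathrm ds):=\sum_{j\ne i}\lambda_{ij}\mathrm P(\xi_{ij}\in\mathrm ds),\qquad c_i(x):=F_i((x,\infty)),\qquad H(x):=\sum_ic_i(x).$$
Thus $c_i(x)$ is the rate at which regime $i$ ends with a cost larger than $x$. We write $\mathbf c(x)=(c_i(x))_{i\in\mathcal E}$ and use three standard classes of tails, each of which requires $H>0$.

* $H$ is *long-tailed* if $H(x+1)\sim H(x)$ as $x\to\infty$.
* $H$ is *subexponential*, written $H\in\mathcal S$, if the probability law $F:=\sum_iF_i/\sum_i\lambda_i$ satisfies $\overline{F*F}(x)\sim2\overline F(x)$.
* $H$ is *strong subexponential*, written $H\in\mathcal S^*$, if $\int_0^xH(x-s)H(s)\mathrm ds\sim2H(x)\int_0^\infty H(s)\mathrm ds$.

Each class strictly contains the next. The class $\mathcal S^*$ contains lognormal tails, heavy Weibull tails, and regularly varying tails of index $-\alpha<-1$; see Klüppelberg (1988) and Foss et al. (2013).

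For $B\subseteq\mathcal E$, let $\tau_B$ be the first switching time at which $Y$ jumps to a state of $B$. For $\mathbf p\in[0,\infty)^{\mathcal E}$ and $\varepsilon\in[0,1]$, define
$$G_i^\varepsilon(\mathbf p):=\max_{B\ni i}\frac{\mathrm E_i\int_0^{\tau_B}e^{-\Lambda_t}p_{Y_t}\mathrm dt}{\mathrm E_i\int_0^{\tau_B}e^{-\Lambda_t}d_{Y_t}\mathrm dt},\qquad G_i:=G_i^{\varepsilon_0}.\tag{2.1}$$
This is the index of Gittins (1979) for the reward rate $\mathbf p$, with time measured by $\int d_{Y_t}\mathrm dt$. It is a finite maximum and involves only the chain.

The next theorem is our main result. It is proved in Section 4, together with its corollary.

**Theorem 2.1.** *Suppose that $H$ is long-tailed. The index rule*
$$K\,G_i\big(\mathbf c(b_i^*)\big)\longrightarrow1\qquad\text{for every }i\in\mathcal E\tag{2.2}$$
*holds in limit (I) if and only if $H\in\mathcal S$. It holds in limit (II) if and only if $H\in\mathcal S^*$.*

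**Corollary 2.1.** *Consider limit (I) with $H\in\mathcal S$, or limit (II) with $H\in\mathcal S^*$. Suppose that $\mathbf c(x)/H(x)\to\mathbf p$ as $x\to\infty$.*

*(i) If $G_i(\mathbf p)>G_j(\mathbf p)$, then $b_i^*-b_j^*\to\infty$. Such a pair exists unless $\mathbf p$ is proportional to $\mathbf d$.*

*(ii) If $H$ is regularly varying with index $-\alpha<-1$, then for all $i,j$,*
$$\frac{b_i^*}{b_j^*}\longrightarrow\Big(\frac{G_i(\mathbf p)}{G_j(\mathbf p)}\Big)^{1/\alpha}.$$

For example, let $Y$ run through the cycle $1\to2\to\dots\to n\to1$ at rate $\lambda$, and take $d_i=1$, so that there is a common discount rate $\delta=\varepsilon$. Suppose that only the switch $n\to1$ is costly, with $\mathrm P(\xi_{n1}>x)\sim x^{-\alpha}$ and $\alpha>1$. In limit (II), the maximum in (2.1) is attained at $B=\{1,i\}$ and $G_i(\mathbf p)=1/(n-i+1)$. Hence
$$b_i^*\sim\Big(\frac{\lambda(\phi-1)}{(n-i+1)\,\delta}\Big)^{1/\alpha}\qquad\text{as }\delta\downarrow0.$$
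The barrier decays as a power of the number of transitions up to and including the costly one. This holds for any Lévy processes for which $\mu>0$.

Light-tailed costs lead to a different picture, established in Section 5.

**Theorem 2.2.** *Consider limit (I) or (II). Suppose that there are $0<\gamma<\gamma'$ and $\mathbf h\in(0,\infty)^{\mathcal E}$ such that all $\mathrm E[e^{\gamma'\xi_{ij}}]$ are finite and*
$$\big(\psi_i(\gamma)-\lambda_i-\varepsilon_0d_i\big)h_i+\sum_{j\ne i}\lambda_{ij}\mathrm E[e^{\gamma\xi_{ij}}]h_j=0,\qquad i\in\mathcal E.\tag{2.3}$$
*Then*
$$b_i^*=\frac1\gamma\log K+\beta_i^*+o(1),\qquad i\in\mathcal E,$$
*where $\beta_i^*\in\mathbb R$ does not depend on $\phi$ and is the unique root of (5.4). In particular, every difference $b_i^*-b_j^*$ has a finite limit.*

The hypothesis holds whenever the costs have exponential moments of all orders. Tails that are neither long-tailed nor covered by Theorem 2.2 are not treated here.

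### 2.2 Some preliminaries

For $q>0$, let $\Phi_i(q)$ be the positive root of $\psi_i(\theta)=q$. The scale function $W_{q,i}$ vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi_i(\theta)-q)$ for $\theta>\Phi_i(q)$. It is continuous in $q$, and
$$e^{-\Phi_i(q)y}W_{q,i}(y)\uparrow1/\psi_i'(\Phi_i(q))\qquad\text{as }y\to\infty.\tag{2.4}$$
Let $\tau_0:=\inf\{t\ge0:X_t\le0\}$, and let $\mathrm E^i_x$ refer to $X^i$ started at $x>0$ without switching. For bounded measurable $k$,
$$\begin{aligned}\mathrm E_x^i[e^{-q\tau_0}]&=e^{-\Phi_i(q)x},\\ \mathrm E^i_x\int_0^{\tau_0}e^{-qt}k(X_t)\mathrm dt&=\int_0^\infty k(y)\big[e^{-\Phi_i(q)x}W_{q,i}(y)-W_{q,i}(y-x)\big]\mathrm dy.\end{aligned}\tag{2.5}$$
These facts are in Kyprianou (2014, Chapter 8). We abbreviate $q_i:=\lambda_i+\delta_i$ and $W_i:=W_{q_i,i}$.

Extend $V(\cdot,i)$ to $(-\infty,0)$ with slope $\phi$, and set
$$u(x,i):=\frac{V'(x,i)-1}{\varepsilon},\qquad\widehat u(x,i):=\sum_{j\ne i}\lambda_{ij}\mathrm E[u(x-\xi_{ij},j)].$$
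The hat has the same meaning for other functions. We need only the following facts about the control problem.

**Proposition 2.1** (Wang et al., 2022). *The function $u(\cdot,i)$ is continuous and non-increasing. It equals $K$ on $(-\infty,0]$ and $0$ on $[b_i^*,\infty)$. Moreover, $\widehat u(x,i)\le d_i$ for $x\ge b_i^*$, and*
$$u(x,i)=\int_0^{b_i^*}\big(d_i-\widehat u(y,i)\big)W_i(y-x)\,\mathrm dy,\qquad x\ge0.\tag{2.6}$$

Indeed, the proof of their Theorem 2.1 identifies $V(\cdot,i)$ and $b_i^*$ with the value and the barrier of their auxiliary problem, for a final payoff $\omega$ with $\lambda_i\omega'=\lambda_i+\varepsilon\widehat u(\cdot,i)$. The proposition restates their Lemmas 3.2 and 3.3 and the first line of their (3.17).

We also record two elementary facts. First, $G_i^\varepsilon(\mathbf p)$ is continuous in $(\varepsilon,\mathbf p)$, and it is non-decreasing, subadditive and positively homogeneous in $\mathbf p$. Taking $B=\{i\}$ and using irreducibility shows that it is positive for $\mathbf p\ne0$. By compactness, uniformly in $\mathbf p\neq0$,
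$$C^{-1}\sum_jp_j\le G_i^\varepsilon(\mathbf p)\le C\sum_jp_j\quad(0\le\varepsilon\le1),\qquad \frac{G_i^\varepsilon(\mathbf p)}{G_i(\mathbf p)}\to1\quad(\varepsilon\to\varepsilon_0).\tag{2.7}$$
Second, $xH(x)\to0$ because the costs are integrable. If $H$ is long-tailed, then for each fixed $s\geq0$,
$$\sup_{y\in\mathbb R}\frac{H(y-s)}{H(y)}<\infty,\qquad0\le c_i(x-s)-c_i(x)\le H(x-s)-H(x)=o(H(x)).\tag{2.8}$$

## 3 An Auxiliary Optimal Stopping Problem

For $x>0$ and a stopping time $\tau$ of $(X,Y)$, put
$$N_{x,i}(\tau):=\mathrm E_{x,i}\big[e^{-\Lambda_{\tau_0}};\tau_0\le\tau\big],\qquad I_{x,i}(\tau):=\mathrm E_{x,i}\int_0^{\tau\wedge\tau_0}e^{-\Lambda_t}d_{Y_t}\mathrm dt,$$
where $e^{-\Lambda_\infty}=0$. If a marginal unit of capital is retained until $\tau$, then $(\phi-1)N$ is the expected saving on injections and $\varepsilon I$ is the interest forgone. For $\mathbf b\in\mathbb R^{\mathcal E}$, let $T_{\mathbf b}:=\inf\{t\ge0:X_t\ge b_{Y_t}\}$.

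**Lemma 3.1.** *For $x>0$ and every stopping time $\tau$,*
$$u(x,i)\ge KN_{x,i}(\tau)-I_{x,i}(\tau),$$
*with equality for $\tau=T_{\mathbf b^*}$.*

**Proof.** Let $r(x,i):=d_i$ for $x<b_i^*$, and $r(x,i):=\widehat u(x,i)$ otherwise. Then $0\le r(\cdot,i)\le d_i$. Apply (2.5) with $k=(r-\widehat u)(\cdot,i)$, and use (2.6) at $x$ and at $0$. This gives
$$u(x,i)=\mathrm E_x^i\Big[Ke^{-q_i\tau_0}+\int_0^{\tau_0}e^{-q_it}(\widehat u-r)(X_t,i)\,\mathrm dt\Big].$$
Now consider the bounded function
$$w(x,i):=\mathrm E_{x,i}\Big[Ke^{-\Lambda_{\tau_0}}-\int_0^{\tau_0}e^{-\Lambda_t}r(X_t,Y_t)\,\mathrm dt\Big],$$
which equals $K$ for $x\le0$. By conditioning on the first switch, $w$ satisfies the same equation as $u$, with $\widehat w$ in place of $\widehat u$ and the same $r$. Hence $\|u-w\|_\infty\le\max_i(\lambda_i/q_i)\|u-w\|_\infty$, and so $u=w$.

The strong Markov property now yields
$$u(x,i)=KN_{x,i}(\tau)+\mathrm E_{x,i}\big[e^{-\Lambda_\tau}u(X_\tau,Y_\tau);\tau<\tau_0\big]-\mathrm E_{x,i}\int_0^{\tau\wedge\tau_0}e^{-\Lambda_t}r(X_t,Y_t)\,\mathrm dt.$$
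The middle term is non-negative, and the last expectation is at most $I_{x,i}(\tau)$. For $\tau=T_{\mathbf b^*}$, the former vanishes and the latter equals $I_{x,i}(\tau)$. ∎

Define
$$\Gamma_i(x):=\sup\Big\{\frac{N_{x,i}(\tau)}{I_{x,i}(\tau)}:\ I_{x,i}(\tau)>0\Big\},$$
which depends on $\varepsilon$ but not on $\phi$. If $x<b_i^*$, then $T_{\mathbf b^*}>0$ by right-continuity. Lemma 3.1 therefore gives
$$K\Gamma_i(x)\ge1\quad\text{for }0<x<b_i^*,\qquad K\Gamma_i(x)\le1\quad\text{for }x\ge b_i^*.\tag{3.1}$$

To compare $\Gamma_i$ with (2.1), we need to know that observing $X$ does not increase the index. The argument is the retirement argument of Whittle (1980).

**Lemma 3.2.** *For $\varepsilon>0$, $\mathbf p\ge0$ and every stopping time $\tau$ of $(X,Y)$,*
$$\mathrm E_{x,i}\int_0^\tau e^{-\Lambda_t}p_{Y_t}\mathrm dt\le G_i^\varepsilon(\mathbf p)\,\mathrm E_{x,i}\int_0^\tau e^{-\Lambda_t}d_{Y_t}\mathrm dt.$$

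**Proof.** Put $k_j:=p_j-G_i^\varepsilon(\mathbf p)d_j$. By contraction, there is a vector $\mathbf w$ with
$$w_j=\max\Big\{0,\ q_j^{-1}\Big(k_j+\sum_{l\ne j}\lambda_{jl}w_l\Big)\Big\},\qquad j\in\mathcal E.$$
The process $e^{-\Lambda_t}w_{Y_t}+\int_0^te^{-\Lambda_s}k_{Y_s}\mathrm ds$ is a bounded supermartingale in the filtration of $(X,Y)$. It is a martingale until $w_Y$ first vanishes.

Suppose that $w_i>0$, and take $B=\{j:w_j=0\}\cup\{i\}$. Then
$$w_i=\mathrm E_i\int_0^{\tau_B}e^{-\Lambda_t}k_{Y_t}\mathrm dt+w_i\,\mathrm E_i\big[e^{-\Lambda_{\tau_B}};Y_{\tau_B}=i\big].$$
The first term is non-positive by (2.1), and the second is less than $w_i$, a contradiction. Thus $w_i=0$, and optional stopping proves the claim. ∎

Finally, a switching cost that exceeds the current level takes $X$ below zero. The compensation formula therefore gives
$$N_{x,i}(\tau)\ge\mathrm E_{x,i}\int_0^{\tau\wedge\tau_0}e^{-\Lambda_t}c_{Y_t}(X_t)\,\mathrm dt.\tag{3.2}$$

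## 4 Optimal Barriers under Heavy-tailed Switching Costs

Throughout this section, $H$ is long-tailed. In case (I) we have $\varepsilon=1$. In case (II) we have $\mu>0$ and $\varepsilon\in(0,1]$. For $x>2A>0$, define
$$\Omega_i(A,x):=\frac1{H(x)}\times\begin{cases}\int_{(A,x-A]}H(x-s)F_i(\mathrm ds)&\text{in case (I)},\\[2pt] \int_A^{x-A}H(x-s)c_i(s)\,\mathrm ds&\text{in case (II)}.\end{cases}$$
Let $\Omega:=\sum_i\Omega_i$, which is non-increasing in $A$, and let
$$\Omega_\infty:=\lim_{A\to\infty}\limsup_{x\to\infty}\Omega(A,x)\in[0,\infty].$$
Splitting the convolutions at $A$ and $x-A$ gives, as $x\to\infty$,
$$\begin{aligned}\overline{F*F}(x)/\overline F(x)&=2-\overline F(A)+\Omega(A,x)\big/\textstyle\sum_i\lambda_i+o(1)&&\text{in case (I)},\\ \frac1{H(x)}\int_0^xH(x-s)H(s)\,\mathrm ds&=2\int_0^AH(s)\,\mathrm ds+\Omega(A,x)+o(1)&&\text{in case (II)}.\end{aligned}$$
Hence $\Omega_\infty=0$ is equivalent to $H\in\mathcal S$ in case (I), and to $H\in\mathcal S^*$ in case (II).

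**Lemma 4.1.** *If $\Omega_\infty=0$, then, uniformly in $\varepsilon$,*
$$\Gamma_i(x)\le G_i^\varepsilon(\mathbf c(x))+o(H(x))\qquad\text{as }x\to\infty.$$

**Proof.** Fix $\eta>0$. By Lemma 3.2, it suffices to find $x_\eta$, independent of $\varepsilon$ and $\tau$, such that
$$N_{x,i}(\tau)\le\mathrm E_{x,i}\int_0^{\tau\wedge\tau_0}e^{-\Lambda_t}\big(c_{Y_t}(x)+\eta H(x)\big)\mathrm dt,\qquad x\ge x_\eta.\tag{4.1}$$

*Step 1: a test function.* By irreducibility and the definition of $\mu$, there is a vector $\mathbf m\ge0$ with
$$\mathrm E[X^i_1]+\sum_{j\ne i}\lambda_{ij}\big(m_j-m_i-\mathrm E[\xi_{ij}]\big)=\mu,\qquad i\in\mathcal E.$$
Set $\overline m:=\max_im_i$ and $Z_t:=X_t+m_{Y_t}$. In regime $i$, the generator acts on a function $\Psi$ of $Z$ by
$$\mathcal L_i\Psi(z)=\mu\Psi'(z)+\frac{\sigma_i^2}2\Psi''(z)+\int\Delta(y)\,\upsilon_i(\mathrm dy)+\sum_{j\ne i}\lambda_{ij}\mathrm E\big[\Delta(m_j-m_i-\xi_{ij})\big],$$
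where $\Delta(y):=\Psi(z+y)-\Psi(z)-y\Psi'(z)$.

Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $L\ge1$, put
$$\widetilde H(z):=\int_0^1H(z+s)\chi'(s)\,\mathrm ds,\qquad g(z):=\widetilde H(z)\,\chi\Big(\frac{x-z}L\Big).$$
Both functions are smooth and non-increasing, $H(z+1)\le\widetilde H(z)\le H(z)$, and
$$|g'(z)|+|g''(z)|\le C\big(H(z)-H(z+1)\big)+CH(z)/L.\tag{4.2}$$
For $M\ge1$, define
$$\begin{aligned}\Psi_0(z)&:=Mg(z),&\kappa&:=\min_id_i&&\text{in case (I)},\\ \Psi_0(z)&:=M\int_z^\infty g(s)\,\mathrm ds,&\kappa&:=\mu&&\text{in case (II)}.\end{aligned}$$
The test function is $\Psi:=\Psi_0\wedge1$. It is non-increasing and vanishes on $[x,\infty)$.

*Step 2: a generator estimate.* We claim that for each $\theta>0$ there are $L_\theta$ and $z_\theta$, independent of $M$, $x$ and $\varepsilon$, such that
$$(\mathcal L_i-\delta_i)\Psi(z)\le c_i(z)-\kappa Mg(z)+\theta MH(z)\tag{4.3}$$
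whenever $L\ge L_\theta$, $z\ge z_\theta$ and $\Psi(z)<1$.

Fix $A>\overline m$, and take $z>2A$ with $\Psi(z)<1$. Below, $C$ depends only on the model, and $C_A$ may also depend on $A$. The terms $o(1)$ refer to $z\to\infty$ with $A$ fixed, uniformly in $L,M,x,\varepsilon$. We bound the contributions to the generator in turn.

(a) In case (II), $\mu\Psi'(z)-\delta_i\Psi(z)\le-\kappa Mg(z)$. In case (I), the same bound holds with the additional term $|\mu|M|g'(z)|\le MH(z)(C/L+o(1))$.

(b) Consider the Gaussian part, the upward jumps of size at most $A$, and the switches with cost at most $A$. These jumps move $Z$ by at most $2A$. Since $\Psi\le\Psi_0$, with equality near $z$, Taylor's formula and (4.2) bound their total contribution by
$$C_A\sup_{|s|\le2A}|\Psi_0''(z+s)|\le MH(z)\big(C_A/L+o(1)\big).$$

(c) For an upward jump $y>A$, we have $\Delta(y)\le y|\Psi'(z)|\le CMH(z)\,y$.

(d) A switch with cost $s>A$ moves $Z$ downward, so $\Delta\le\Psi(z-s-\overline m)-\Psi(z)$. For $s>z-A$ we bound this by $1$. By (2.8), these costs contribute at most $c_i(z-A)=c_i(z)+o(H(z))$.

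(e) It remains to consider costs $s\in(A,z-A]$. In case (I), (2.8) gives $\Delta\le CMH(z-s)$, so they contribute at most $CMH(z)\Omega(A,z)$. In case (II),
$$\Delta\le M\int_{z-s-\overline m}^zH(r)\,\mathrm dr\le CM\Big(2AH(z-A)+\int_A^sH(z-r)\,\mathrm dr\Big).$$
Integrating against $F_i$ and using Fubini's theorem, we get at most $CMH(z)\big(AH(A)+\Omega(A,z)+o(1)\big)$.

Altogether, (4.3) holds with $\theta$ replaced by
$$C\Big(\int_{(A,\infty)}y\,\upsilon_i(\mathrm dy)+AH(A)+\Omega(A,z)\Big)+\frac{C_A}L+o(1).$$
Since $\Omega_\infty=0$, the claim follows by choosing first $A$, and then $L_\theta$ and $z_\theta$.

*Step 3: conclusion.* Choose $z_1\ge z_{\kappa/4}\vee\overline m$ such that $\widetilde H\ge H/2$ on $[z_1,\infty)$. Then set
$$M:=\max\Big\{1,\frac4\kappa,\frac1{\widetilde H(z_1+1)}\Big\},\qquad\theta:=\frac\eta{2M},\qquad L:=L_{\kappa/4}\vee L_\theta.$$
Let $x\ge L+\max\{z_1+1,z_\theta\}$. In both cases, $\Psi=1$ on $(-\infty,z_1]$.

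Take any $z$ with $\Psi(z)<1$. If $z\le x-L$, then $g(z)\ge H(z)/2$, and (4.3) with $\kappa/4$ gives
$$(\mathcal L_i-\delta_i)\Psi(z)\le H(z)(1-\kappa M/4)\le0.$$
If $z>x-L$, then (4.3) with $\theta$ gives the bound $c_i(x-L)+\frac\eta2H(x-L)$. By (2.8), for all large $x$ and all $i$ we thus have
$$(\mathcal L_i-\delta_i)\Psi\le c_i(x)+\eta H(x)\qquad\text{on }\{\Psi<1\}.$$

Let $\rho:=\inf\{t\geq0:\Psi(Z_t)=1\}$. Then $\rho\le\tau_0$, because $z_1\ge\overline m$. Between switches $Z$ has no negative jumps, so up to $\rho$ Itô's formula involves only the smooth function $\Psi_0$. Compensating the switches, we find that
$$e^{-\Lambda_{t\wedge\rho}}\Psi(Z_{t\wedge\rho})-\int_0^{t\wedge\rho}e^{-\Lambda_s}\big(c_{Y_s}(x)+\eta H(x)\big)\mathrm ds$$
is a bounded supermartingale. It starts at $\Psi(x+m_i)=0$. Since $N_{x,i}(\tau)\le\mathrm E_{x,i}[e^{-\Lambda_\rho};\rho\le\tau]$, optional stopping gives (4.1). ∎

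The next lemma gives the matching lower bound. It also shows that when $\Omega_\infty>0$, two large costs in succession raise $\Gamma_i$ above the index.

**Lemma 4.2.** *(i) Uniformly in $\varepsilon$, we have $\Gamma_i(x)\ge G_i^\varepsilon(\mathbf c(x))-o(H(x))$ as $x\to\infty$.*

*(ii) If $\Omega_\infty>0$, there are $i\in\mathcal E$, $\eta>0$ and $x_n\to\infty$ such that*
$$\Gamma_i(x_n)\ge(1+2\eta)\,G_i^\varepsilon(\mathbf c(x_n))$$
*for $\varepsilon=1$ in case (I), and for all $\varepsilon\le1/x_n$ in case (II).*

**Proof.** Write $G=G_i^\varepsilon(\mathbf c(x))$, let $B$ attain the maximum in (2.1), and let $I_B$ be the corresponding denominator. Then $I_B$ is bounded above and away from zero, uniformly in $B$ and $\varepsilon$. We write $\vartheta(A)$ for any quantity that is independent of $x,\varepsilon,i$ and tends to $0$ as $A\to\infty$. The terms $o(1)$ refer to $x\to\infty$ with $A$ fixed.

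(i) Let
$$E_A:=\Big\{\sup_{t\le\tau_{\{i\}}}|X_t-X_0|\le A/2\Big\}.$$
On this event, and for $x>A$, we have $\tau_B\le\tau_{\{i\}}<\tau_0$. Also $\mathrm E_{x,i}[\tau_{\{i\}};E_A^c]\le\vartheta(A)$ by dominated convergence. Hence (2.8) gives
$$\mathrm E_{x,i}\Big[\mathbf 1_{E_A}\int_0^{\tau_B}e^{-\Lambda_t}c_{Y_t}(X_t)\,\mathrm dt\Big]\ge GI_B-H(x)\big(\vartheta(A)+o(1)\big).\tag{4.4}$$
Combine this with (3.2) and $I_{x,i}(\tau_B)\le I_B$. Letting $x\to\infty$ and then $A\to\infty$ proves (i).

(ii) Let $\zeta$ be the first switching time and $\xi$ its cost. Put $\ell(s):=1$ in case (I) and $\ell(s):=s$ in case (II). Define the stopping time
$$\tau':=\begin{cases}\tau_B&\text{if }\xi\le A,\\ \zeta+1+\ell(\xi)&\text{if }\xi>A.\end{cases}$$
Since $\zeta\le\tau_B$ and $\xi$ is integrable,
$$I_{x,i}(\tau')\le I_B+\vartheta(A).\tag{4.5}$$
On $E_A$ we have $\xi\le A$, so (4.4) bounds the contribution of $E_A$ to (3.2) for $\tau'$. We now estimate the contribution of $\{\xi>A\}$. The letter $a$ denotes positive constants that do not depend on $A,x,\varepsilon$.

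By irreducibility, $p_0:=\inf_{t\ge1}\min_{j,k}\mathrm P_j(Y_t=k)>0$. Choose $v\ge1$ such that the event
$$E':=\{-v<X_t-X_0\le v(1+t)\ \text{ for all }t\in\mathbb T\}$$
has probability at least $1-p_0/2$ from every initial regime. Here $\mathbb T=[0,2]$ in case (I). In case (II) we take $\mathbb T=[0,\infty)$, which is possible because $X_t/t\to\mu>0$.

Let $A\ge v+1$, $s\in(A,x-A]$ and $|y-(x-s)|\le1$. Then $y\ge v$, so a path started at $y$ stays positive during $\mathbb T$ on $E'$. For $1\le t\le1+\ell(s)$, we have $\varepsilon t\le2$ and $\mathrm P_{y,j}(Y_t=k,E')\ge p_0/2$ for all $j,k$. Therefore
$$\begin{aligned}\mathrm E_{y,j}\int_0^{(1+\ell(s))\wedge\tau_0}e^{-\Lambda_t}c_{Y_t}(X_t)\,\mathrm dt&\ge a\int_1^{1+\ell(s)}H(y+v+vt)\,\mathrm dt\\&\ge a\int_0^{\ell(s)}H(x-s+r)\,\mathrm dr,\end{aligned}$$
where the last step uses (2.8) and the substitution $r=v(t-1)$.

The event $\{\zeta\le1,\ \sup_{t<\zeta}|X_t-X_0|\le1\}$ has positive probability and is independent of $(Y_\zeta,\xi)$. The law of $\xi$ is $F_i/\lambda_i$. By the strong Markov property at $\zeta$, the contribution of $\{\xi>A\}$ to (3.2) is at least
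$$a\int_{(A,x-A]}F_i(\mathrm ds)\int_0^{\ell(s)}H(x-s+r)\,\mathrm dr.$$
In case (I), this is at least $aH(x)\Omega_i(A,x)$ by (2.8). In case (II), Fubini's theorem bounds it below by
$$a\int_A^{x-A}H(x-r)\big(c_i(r)-c_i(x-A)\big)\mathrm dr\ge aH(x)\Omega_i(A,x)-aH(x-A)\int_A^\infty H(r)\,\mathrm dr.$$
Together with (4.4), (4.5) and $G\le CH(x)$, this gives in both cases
$$N_{x,i}(\tau')-G\,I_{x,i}(\tau')\ge H(x)\big(a\,\Omega_i(A,x)-\vartheta(A)-o(1)\big).\tag{4.6}$$

Put $\Omega':=(\Omega_\infty\wedge1)/(2|\mathcal E|)$, and fix $A\geq v+1$ with $\vartheta(A)<a\Omega'/2$. There are $i$ and $x_n\to\infty$ such that $\Omega_i(A,x_n)\ge\Omega'$. Since $I_{x,i}(\tau')$ is positive and bounded, (4.6) and $G\le CH(x)$ prove (ii), after discarding finitely many $n$. ∎

We are now ready to prove the main result.

**Proof of Theorem 2.1.** By Lemma 4.2(i) and (2.7), for each sufficiently large fixed $x$, the quantity $\Gamma_i(x)$ is bounded away from zero uniformly in $\varepsilon$. Thus (3.1) forces $b_i^*\to\infty$ as $K\to\infty$.

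Suppose that $\Omega_\infty=0$. Lemmas 4.1 and 4.2(i) give $\Gamma_i(x)\sim G_i^\varepsilon(\mathbf c(x))$ uniformly in $\varepsilon$. Subadditivity, (2.7) and (2.8) give $G_i^\varepsilon(\mathbf c(x-1))\sim G_i^\varepsilon(\mathbf c(x))$, again uniformly. By (3.1),
$$K\Gamma_i(b_i^*)\le1\le K\Gamma_i(b_i^*-1).$$
Hence $KG_i^\varepsilon(\mathbf c(b_i^*))\to1$, and (2.2) follows from (2.7).

Suppose that $\Omega_\infty>0$, and take $i,\eta,x_n$ from Lemma 4.2(ii). Define $K_n$ by
$$K_nG_i(\mathbf c(x_n))=\frac1{1+\eta}.$$
Then $K_n\to\infty$. In case (II), the corresponding $\varepsilon_n=(\phi-1)/K_n$ is $O(H(x_n))=o(1/x_n)$, so the lemma applies. In both cases, (2.7) gives $K_n\Gamma_i(x_n)>1$ for large $n$, and hence $b_i^*>x_n$ by (3.1). By monotonicity, $K_nG_i(\mathbf c(b_i^*))\le1/(1+\eta)$, so (2.2) fails. ∎

**Proof of Corollary 2.1.** By (2.2) and the continuity and homogeneity of $G_i$,
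$$H(b_i^*)/H(b_j^*)\to G_j(\mathbf p)/G_i(\mathbf p).$$
Part (ii) follows from regular variation and the monotonicity of $H$. If the limit is less than $1$, then $b_i^*-b_j^*$ cannot be bounded above along a subsequence, because $H$ is long-tailed.

Finally, each ratio in (2.1) is a weighted mean of the numbers $p_k/d_k$, with positive weight on $k=i$. It equals $p_i/d_i$ for $B=\mathcal E$. So $G_i(\mathbf p)\le\max_kp_k/d_k$, with equality exactly when $i$ attains this maximum. This completes (i). ∎

The assumption $\mu>0$ cannot simply be dropped from limit (II). Suppose that $\mu<0$, and apply Lemma 3.1 with $\tau=\infty$ to get $\varepsilon u(x,i)\ge\phi\,\mathrm E_{x,i}[e^{-\Lambda_{\tau_0}}]-1$. By the law of large numbers, the right side is eventually positive at $x=s/\varepsilon$ if $s>0$ is small. Then $b_i^*>s/\varepsilon$, so $KH(b_i^*)\to0$ and (2.2) fails.

## 5 Optimal Barriers under Light-tailed Switching Costs

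Let $k(\theta)$ be the Perron root of the matrix in (2.3), with $\gamma$ replaced by $\theta\geq0$. It is convex; see Asmussen (2003, Chapter XI). It is negative for small $\theta>0$, because $k(0)<0$ in case (I), while $k(0)=0$ and $k'(0+)=-\mu$ in case (II). If the costs have all exponential moments, then $k$ is finite and $k(\theta)\ge\psi_i(\theta)-\lambda_i-d_i\to\infty$, so (2.3) has a solution.

From now on we assume the hypothesis of Theorem 2.2. Then $k(\gamma)=0$ and $0<k'(\gamma)<\infty$. Put
$$x_K:=\frac1\gamma\log K,\qquad\Lambda^0_t:=\varepsilon_0\int_0^td_{Y_s}\mathrm ds,\qquad f(x,i):=\mathrm E_{x,i}[e^{-\Lambda_{\tau_0}}].$$

We use the following form of the Markov renewal theorem (Dereich et al., 2017, Appendix A, Theorems 28 and 35). Consider a non-lattice Markov additive process with a finite irreducible chain, integrable increments and negative mean drift. Then $(X_{\tau_0},Y_{\tau_0})$ converges weakly, as $X_0\to\infty$, to a probability law that does not depend on $Y_0$.

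**Lemma 5.1.** *There is a constant $C$ such that $f(x,i)\le Ce^{-\gamma x}$ for all $x\in\mathbb R$ and all $K$. Moreover, $\mathbf h$ can be normalized, independently of $\phi$, so that for every $A$,*
$$Kf(x_K+y,i)\longrightarrow h_ie^{-\gamma y}\qquad\text{uniformly in }y\ge-A.$$

**Proof.** By (2.3), the process $e^{-\Lambda^0_t-\gamma(X_t-x)}h_{Y_t}/h_i$ is a mean-one martingale. Let $\widetilde{\mathrm P}$ be the measure it defines. Under $\widetilde{\mathrm P}$, the pair $(X,Y)$ is an irreducible Markov additive process with integrable increments and mean drift $-k'(\gamma)<0$. It is non-lattice, since its Lévy components cross levels downward continuously. We have
$$f(x,i)=h_ie^{-\gamma x}\,\widetilde{\mathrm E}_{x,i}\Big[e^{-(\Lambda_{\tau_0}-\Lambda^0_{\tau_0})}\,\frac{e^{\gamma X_{\tau_0}}}{h_{Y_{\tau_0}}}\Big],$$
which gives the bound.

Now take $x=x_K+y$ with $y$ bounded. Under $\widetilde{\mathrm P}$, the ratio $\tau_0/x$ converges in probability to a finite constant. Since $(\varepsilon-\varepsilon_0)x_K\to0$, the first factor in the expectation tends to $1$. By the renewal theorem, the expectation converges to a positive constant that does not depend on $i$, $y$ or $\phi$. We absorb this constant into $\mathbf h$. Large values of $y$ are controlled by the bound. ∎

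With this normalization, define for $\boldsymbol\beta\in\mathbb R^{\mathcal E}$ and $T=T_{\boldsymbol\beta}$
$$J_{\boldsymbol\beta}(y,i):=\mathrm E_{y,i}\Big[\int_0^Te^{-\Lambda^0_t}d_{Y_t}\mathrm dt+\mathbf 1_{\{T<\infty\}}e^{-\Lambda^0_T}h_{Y_T}e^{-\gamma X_T}\Big],$$
and let
$$u_\infty(y,i):=h_ie^{-\gamma y}-\inf_{\boldsymbol\beta}J_{\boldsymbol\beta}(y,i).$$
In case (I), the integral in $J_{\boldsymbol\beta}$ is at most $1$. In case (II), the drift is positive, so the mean time needed to rise by a given amount grows at most linearly in that amount. In both cases,
$$J_{\mathbf 0}(y,i)\le C(1+|y|),\qquad y\le0.\tag{5.1}$$

Write $\varphi_i:=\Phi_i(\lambda_i+\varepsilon_0d_i)$. By (2.3) we have $\psi_i(\gamma)<\lambda_i+\varepsilon_0d_i$, and hence $\varphi_i>\gamma$.

**Lemma 5.2.** *As $K\to\infty$, the differences $b_i^*-x_K$ stay bounded, and $u(x_K+y,i)\to u_\infty(y,i)$ for all $y\in\mathbb R$ and $i\in\mathcal E$.*

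**Proof.** By the strong Markov property,
$$N_{x,i}(\tau)=f(x,i)-\mathrm E_{x,i}\big[e^{-\Lambda_\tau}f(X_\tau,Y_\tau);\tau<\tau_0\big].$$
Shift space by $x_K$, and put $\tau^K:=\inf\{t\geq0:X_t\le-x_K\}$. For $y>-x_K$, Lemma 3.1 becomes
$$u(x_K+y,i)\ge Kf(x_K+y,i)-J^K_{\boldsymbol\beta}(y,i),\tag{5.2}$$
with equality when $\beta_j=b_j^*-x_K$ for all $j$. Here
$$J^K_{\boldsymbol\beta}(y,i):=\mathrm E_{y,i}\Big[\int_0^{T\wedge\tau^K}e^{-\Lambda_t}d_{Y_t}\mathrm dt+\mathbf 1_{\{T<\tau^K\}}e^{-\Lambda_T}Kf(x_K+X_T,Y_T)\Big].$$

For fixed $(y,i)$, we claim that $J^K_{\boldsymbol\beta}\to J_{\boldsymbol\beta}$ uniformly over $\boldsymbol\beta\in[-A,A]^{\mathcal E}$. Indeed, $X_T\ge-A$, so Lemma 5.1 lets us replace $Kf(x_K+X_T,Y_T)$ by the bounded quantity $h_{Y_T}e^{-\gamma X_T}$. In case (I), the remaining error is at most $C_A\mathrm E_{y,i}[e^{-\Lambda_{\tau^K}}]\to0$. In case (II), we have $T\le T^A:=\inf\{t\geq0:X_t\ge A\}$, and $T^A$ is integrable. The remaining error is then at most
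$$C_A\,\mathrm E_{y,i}\Big[(1+T^A)\big(\mathbf 1_{\{\tau^K\le T^A\}}+1-e^{-\Lambda_{T^A}}\big)\Big],$$
which tends to $0$ by dominated convergence.

Take $\boldsymbol\beta=\mathbf 0$ in (5.2). By (5.1), $\liminf u(x_K+y,i)>0$ if $y$ is sufficiently negative. Hence $b_i^*-x_K$ is bounded below.

For the upper bound, write $b=b_i^*$ and divide (2.6) at $x=0$ by $W_i(b)$:
$$\int_0^b\big(d_i-\widehat u(b-s,i)\big)\frac{W_i(b-s)}{W_i(b)}\,\mathrm ds=\frac K{W_i(b)}.\tag{5.3}$$
By Dini's theorem, the convergence in (2.4) is locally uniform in $q>0$. Since $b\to\infty$ and $\Phi_i(q_i)\downarrow\varphi_i$, we obtain
$$\frac{W_i(b-s)}{W_i(b)}\le e^{-\varphi_is},\qquad\frac{W_i(b-s)}{W_i(b)}\to e^{-\varphi_is},\qquad W_i(b)\ge C^{-1}e^{\varphi_ib}.$$
The equality in Lemma 3.1 gives $u\le Kf$, so that $\widehat u(x,i)\le CKe^{-\gamma x}$ by Lemma 5.1. As $\varphi_i>\gamma$, equation (5.3) yields
$$d_i/\varphi_i+o(1)\le CKe^{-\gamma b}.$$
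Thus $b_i^*-x_K$ is also bounded above.

Finally, (5.2) for each fixed $\boldsymbol\beta$ gives $\liminf u(x_K+y,i)\ge u_\infty(y,i)$. The case of equality in (5.2), together with the uniform convergence of $J^K_{\boldsymbol\beta}$ on bounded sets, gives $\limsup u(x_K+y,i)\le u_\infty(y,i)$. ∎

**Proof of Theorem 2.2.** By Lemma 5.2 and dominated convergence, $\widehat u(x_K+y,i)\to\widehat u_\infty(y,i)$ for all $y$. These functions are non-increasing in $y$ and bounded by $Ce^{-\gamma y}$.

Let $\beta$ be a limit point of $b_i^*-x_K$. By monotonicity, along the corresponding subsequence we have $\widehat u(b_i^*-s,i)\to\widehat u_\infty(\beta-s,i)$ for all but countably many $s$. The right side of (5.3) tends to $0$ because $\varphi_i>\gamma$. Dominated convergence in (5.3) gives
$$\int_0^\infty\varphi_ie^{-\varphi_is}\,\widehat u_\infty(\beta-s,i)\,\mathrm ds=d_i.\tag{5.4}$$

The function $\widehat u_\infty(\cdot,i)$ is non-increasing, and by (5.1) it tends to $\infty$ at $-\infty$. So the left side of (5.4) is strictly decreasing in $\beta$, and the equation has exactly one root $\beta_i^*$. The bounded family $b_i^*-x_K$ therefore converges to $\beta_i^*$. Neither $u_\infty$ nor $\varphi_i$ depends on $\phi$, which completes the proof. ∎
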